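# The optimal trade-off between drawn and retained scenarios in convex minimax problems with general constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex minimax problems with semi-infinite constraints when the values of the inner variable (scenarios) arrive as independent random draws. At most $k$ scenarios can be held at a time, and only held scenarios can be evaluated. The functions are convex and 1-Lipschitz in the outer variable, which ranges over a convex subset of the Euclidean unit ball, and the objective is bounded. No concavity, smoothness or Slater condition is assumed. Suppose that the scenarios are divided into $N$ known cells, with known probabilities at least $\gamma$, and that the functions vary by at most $\varepsilon/16$ on each cell. Put
$$R=\max\{1/(\varepsilon\sqrt k),\ \varepsilon^{-2/3}\}.$$
We give a method that finds an $\varepsilon$-optimal, $\varepsilon$-feasible point with high probability using, up to logarithmic factors, $R/\gamma$ draws and $NR+\varepsilon^{-2}$ first-order queries. Estimating the inner maximum by sampling at every subgradient step gives $\varepsilon^{-2}$ in place of $R$. For $\gamma=1/N$, $k\le N/4$ and small $\varepsilon$, we prove that every randomized method with a dimension-independent query budget needs $\Omega(NR)$ draws in high dimension, even with unlimited ordinary memory.

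**Mathematics subject classification:** 90C47, 90C34, 90C25, 90C15, 90C60.

**Keywords and phrases:** Minimax problems, semi-infinite constraints, random scenarios, retention, subgradient, complexity, lower bound.

Our subject is the problem

$$
\begin{cases}
F(x)=\sup\limits_{y\in Y_f} f(x,y)\to\min,\\[2pt]
\Phi(x)=\sup\limits_{y\in Y_\varphi}\varphi(x,y)\le 0,\\[2pt]
x\in X,
\end{cases}\tag{1}
$$

where $X$ is a known compact convex subset of the unit ball of $\mathbb R^d$. We assume that (1) is feasible. We write $x^*$ for an optimal point and $F^*=F(x^*)$. A point $x\in X$ is an *$\varepsilon$-solution* if $F(x)\le F^*+\varepsilon$ and $\Phi(x)\le\varepsilon$.

The elements of the disjoint union $Y=Y_f\sqcup Y_\varphi$ are called *scenarios*, and $P$ is a probability law on $Y$. The set $Y_\varphi$ may be empty. All maps are assumed measurable. Fix $\varepsilon\in(0,1/2]$ and impose two conditions.

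**(H1)** The functions $f(\cdot,y)$ and $\varphi(\cdot,y)$ are convex and 1-Lipschitz on $X$, and $|f|\le2$. A *query* at $(x,y)\in X\times Y$ returns the value at $x$ of the function belonging to $y$, and a subgradient of norm at most 1.

**(H2)** $Y$ is divided into known cells $Y_1,\dots,Y_N$, each contained in $Y_f$ or in $Y_\varphi$. The numbers $P_i=P(Y_i)$ are known and satisfy $P_i\ge\gamma$. Two functions belonging to the same cell differ by at most $\varepsilon/16$ everywhere on $X$.

Note that $N\le1/\gamma$. These conditions are a quantitative form of the assumptions of Godonoaga and Balan [1]. There the sets $Y_f,Y_\varphi$ are compact, the functions are jointly continuous and convex near $X$, and every ball of radius $r$ has probability at least $\gamma(r)>0$ under laws $P_f,P_\varphi$. Then (H1) holds after rescaling. For (H2), choose a maximal $2r$-separated subset of each set and assign every scenario to a nearest chosen point. Each cell contains a ball of radius $r$ and has diameter at most $4r$. For small $r$ this gives (H2), with $P=(P_f+P_\varphi)/2$ and $\gamma=\gamma(r)/2$.

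**Definition 1.** A *$k$-slot method* has $k$ slots, each able to hold one scenario. A *draw* replaces the content of a chosen slot by a new independent scenario with law $P$ and reveals its cell. Queries are allowed only for scenarios currently held. Computation, randomization and all other memory are unrestricted.

The method of [1] is a 3-slot method: it keeps the worst scenarios found for $f$ and for $\varphi$, and compares them with new probes. The restriction is a real one when a scenario is a data set, a simulator state or a remote participant, which cannot be called back once released.

We determine how much retaining scenarios can save. The answer is expressed by

$$
R=R(k,\varepsilon)=\max\Big\{\frac1{\varepsilon\sqrt k},\ \varepsilon^{-2/3}\Big\}.
$$

Section 1 shows that $R/\gamma$ draws suffice under (H1) and (H2), up to logarithms. Section 2 shows that this cannot be improved in high dimension when $\gamma=1/N$ and $k\le N/4$.

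## 1 Method description

We first fix a level $v$ and look for a point with $F\le v$ and $\Phi\le0$. Put $H(x,y)=f(x,y)-v$ for $y\in Y_f$ and $H(x,y)=\varphi(x,y)$ for $y\in Y_\varphi$. Define

$$
H_i(x)=\sup_{y\in Y_i}H(x,y),\qquad E_i=\{(z,s)\in X\times\mathbb R:\ s\ge H_i(z)\}.
$$

The functions $H_i$ are convex and 1-Lipschitz, so the sets $E_i$ are closed and convex. We identify $x\in X$ with $(x,0)\in\mathbb R^{d+1}$. We write $\Pi$ for the projection onto $X\times\{0\}$, and $s_+=\max\{s,0\}$. For $x\in X$,

$$
\operatorname{dist}(x,E_i)\le H_i(x)_+\le\sqrt2\,\operatorname{dist}(x,E_i).\tag{2}
$$

If $v\ge F^*$, then $x^*$ belongs to every $E_i$.

The parameters are

$$
\eta=\frac{\varepsilon}{16},\quad \ell=\min\{\sqrt k,\varepsilon^{-1/3}\},\quad \kappa=20\ell^2,\quad \sigma=2\ell\eta,\quad \Lambda=\ln(2+16\kappa),\quad \Theta=\frac{\Lambda}{\ell\eta}.
$$

Since $1\le \ell\le\varepsilon^{-1/3}$ and $\Lambda\ge5$, we have

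$$
R=\frac1{\varepsilon\ell}\ge\ell^2,\qquad \Theta=16\Lambda R,\qquad 4\kappa\le\Theta,\qquad \ell\eta\le\frac1{16}.\tag{3}
$$

A single scenario from $Y_i$ allows us to project approximately onto $E_i$.

**Lemma 1.** *Let $y\in Y_i$, $w\in\mathbb R^{d+1}$ and $\delta>0$. With at most $2+8\operatorname{dist}(w,E_i)/\delta$ queries for the scenario $y$, one can find a point $\zeta$ such that*

$$
\langle w-\zeta,\zeta-q\rangle\ge0\ \ (q\in E_i),\qquad \|w-\zeta\|\le\operatorname{dist}(w,E_i),\qquad \operatorname{dist}(\zeta,E_i)\le\delta+\eta.\tag{4}
$$

*Proof.* Start with $C_0=X\times\mathbb R$. Let $\zeta_j=(z_j,s_j)$ be the projection of $w$ onto $C_j$. Query $(z_j,y)$, obtaining a subgradient $g_j$, and put $e_j=H(z_j,y)-s_j$. If $e_j\le\delta$, return $\zeta_j$. Otherwise set
$$C_{j+1}=C_j\cap\{(z,s):\ s\ge H(z_j,y)+\langle g_j,z-z_j\rangle\}.$$
Every $C_j$ contains the epigraph $E^y$ of $H(\cdot,y)$ over $X$, and $E^y\supset E_i$. This gives the first two properties. The third holds because $(z_j,s_j+\delta+\eta)\in E_i$ at termination, by (H2).

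Put $D=\operatorname{dist}(w,E^y)\le\operatorname{dist}(w,E_i)$ and $b_j=D-\|w-\zeta_j\|\ge0$. At a nonterminal step we have $(z_j,s_j+e_j)\in E^y$, so $b_j\le e_j$. The new cut gives $\|\zeta_{j+1}-\zeta_j\|\ge e_j/\sqrt2$. Since $\zeta_{j+1}\in C_j$,
$$\|w-\zeta_{j+1}\|^2\ge\|w-\zeta_j\|^2+e_j^2/2 .$$
Hence
$$b_{j+1}\le b_j-\max\{b_j,\delta\}^2/(4D).$$
While $b_j$ stays positive, $1/b_j$ grows by at least $1/(4D)$ per step. So at most $1+4D/\delta$ indices have $b_j>\delta$. After these, at most $4D/\delta$ nonterminal steps are possible. Adding the terminal query gives the bound. $\square$

We call $\zeta$ the *outer projection* of $w$ with tolerance $\delta$. A *sweep* consists of drawing until every cell has appeared, and using the first scenario obtained from each cell. Its expected length is $O(\gamma^{-1}\ln 2N)$.

The method maintains a center $c\in X$ and residuals $r_1,\dots,r_N\in\mathbb R^{d+1}$. Initially $c=\Pi(0)$ and all $r_i=0$. Let
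$$\psi(s)=\cosh s-1,\qquad \Psi(r)=\psi(\|r\|).$$
The work is divided into rounds, and every round starts with

$$
\sum_i\Psi(r_i)\le8\kappa.\tag{5}
$$

In particular $\|r_i\|\le\Lambda$. At the start of a round, put

$$
a_i=\cosh\|r_i\|,\qquad A=\sum_i a_i,\qquad M=\lceil A\rceil,\qquad p_i=\nabla\Psi(r_i).
$$

**Definition 2.** The cell $i$ is *heavy* if $a_i>161$, and *light* otherwise.

By (5), there are fewer than $8\kappa/160=\ell^2\le k$ heavy cells. So one scenario from each of them can be held while one slot remains available for draws. A round consists of the following steps.

**(A1)** Release all slots and make a sweep. Query each scenario of the sweep at $c$, and keep those from heavy cells. Suppose some returned value of $H$ exceeds $1/(4\ell)$, with subgradient $g$. In that case replace $c$ by $\Pi(c-g/(4\ell))$, call the round a *correction*, and go to (A6). Otherwise put $x_1=c$ and repeat (A2) and (A3) for $t=1,2,\dots$

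**(A2)** Select a cell $I$, with $\Pr(I=i)=a_i/A$, together with a scenario from it, as follows. Each heavy cell $i$ is selected with probability $a_i/A$, and its held scenario is used. With the remaining probability, draw until a scenario is accepted. A scenario from a light cell $i$ is accepted with probability $\gamma a_i/(161P_i)$, and the others are rejected.

**(A3)** Using this scenario, compute the outer projection $\zeta$ of $x_t+r_I/\ell$ with tolerance $\eta$. Put

$$
r'=r_I+\ell(x_t-\zeta),\qquad G=\sum_ip_i+\frac A{a_I}\big(\nabla\Psi(r')-p_I\big),\qquad x_{t+1}=\Pi\Big(x_t-\frac{\ell}{\kappa M}G\Big).
$$

**(A4)** Stop repeating at the first $t=n$ for which $n=M$ or $\|x_{n+1}-c\|>1/(4\ell)$. Call the round *full* if $n=M$, and *short* otherwise. Put

$$
\theta=\frac nM,\qquad \bar x=\frac1n\sum_{t=1}^n x_{t+1},
$$

and replace $c$ by $(c+x_{n+1})/2$.

**(A5)** Make another sweep. For each cell $i$, compute the outer projection $\bar\zeta_i$ of $\bar x+r_i/\ell$ with tolerance $\eta/(10\theta)$. Let $\tilde r_i$ be the vector $r_i+\ell(\bar x-\bar\zeta_i)$ shortened by $2\sigma$, or zero if that vector has length at most $2\sigma$. Replace $r_i$ by $(1-\theta)r_i+\theta\tilde r_i$. If the result has length at most $\ell\eta/10$, replace it by zero.

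**(A6)** Let $S$ be the sum of the numbers $\theta$ over the rounds made so far, corrections excluded. Apply the first of these rules that is applicable:

- If (5) is violated, report failure.
- If $S\ge\Theta$, output $\hat x=S^{-1}\sum\theta\bar x$, summed over the same rounds.
- If $\lfloor10\Theta\rfloor$ rounds have been made, report failure.
- Otherwise start a new round.

We now place the method among earlier work. Keeping the worst scenario found so far is the device of [1], which develops the stochastic minimax method of Ermol'ev and Gaivoronskii [2] and Polyak's treatment of constraints [3]. The paper [1] concerns almost sure convergence and gives no rate. Methods with rates that estimate the maximum by sampling at each subgradient step [4, 5] give, under our assumptions, about $\gamma^{-1}\varepsilon^{-2}$ draws. The scenario approach [6] instead keeps the entire sample.

When all $N$ functions of a finite maximum can be queried at will, the query complexity is $N\varepsilon^{-2/3}+\varepsilon^{-2}$ up to logarithms. This is due to Carmon, Jambulapati, Jin and Sidford [7] and to Asi et al. [8]. Lan and Zhang [9] obtain $O(1/\varepsilon)$ communication rounds for structured nonsmooth functions when every participant takes part in every round. In these results the same function can be revisited. Here a released scenario may never return, and its replacement may differ from it by a constant times $\varepsilon$. Errors of this size generally accumulate in accelerated schemes [10].

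Several ingredients above are known: exponential multipliers [11], the variance-reduced estimate in (A3) [12], cutting planes [13], and the restriction to a small ball in which exponential weights are stable [7]. The new element is their combination through the potential $\cosh\|r\|-1$. This one function limits the number of heavy cells, controls the variance and pays for the inexact projections. To our knowledge, the dependence on $k$ in the next theorem has not been obtained before.

**Theorem 1.** *Assume (H1) and (H2). Let $k\ge1$, $\beta\in(0,1/2]$ and $L=\ln(N/(\varepsilon\beta))$. There is a $k$-slot method that returns an $\varepsilon$-solution of (1) with probability at least $1-\beta$ and uses at most*

$$
C\,\gamma^{-1}R\,L^4\ \text{ draws}\qquad\text{and}\qquad C\,(NR+\varepsilon^{-2})\,L^4\ \text{ queries},
$$

*where $C$ is an absolute constant.*

*Proof.* Stages 1–3 concern one run of (A1)–(A6). Stage 4 chooses the level $v$.

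**Stage 1.** We show that, for any $v$, every output satisfies

$$
F(\hat x)\le v+\tfrac34\varepsilon,\qquad \Phi(\hat x)\le\tfrac34\varepsilon.\tag{6}
$$

Fix $i$. By (4), the point $\bar\zeta_i$ is within $\eta/(10\theta)+\eta$ of some $q\in E_i$. The shortening in (A5) changes a vector by at most $4\ell\eta$, and the replacement by zero changes it by at most $\ell\eta/10$. So (A5) adds to $r_i$ the vector $\theta\ell(\bar x-q)$ and an error of length at most $5\theta\ell\eta+\ell\eta/5$.

There are at most $10\Theta\le10S$ rounds, and $E_i$ is convex. Hence the final residual is $\ell S(\hat x-\bar q)$, for some $\bar q\in E_i$, plus an error of length at most $7\ell\eta S$. By (5), the length of the final residual is at most $\Lambda=\ell\eta\Theta\le\ell\eta S$. Therefore $\operatorname{dist}(\hat x,E_i)\le8\eta$. Now (2) gives $H_i(\hat x)\le12\eta$, which proves (6).

**Stage 2.** Suppose that $v\ge F^*$. We show that

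$$
V=\kappa\|c-x^*\|^2+\sum_i\Psi(r_i)
$$

is a supermartingale from round to round. Initially $V\le\kappa$.

In a correction, $\langle g,c-x^*\rangle\ge1/(4\ell)$, because $H(x^*,y)\le0$. So $\|c-x^*\|^2$ decreases by at least $1/(16\ell^2)$, and $V$ decreases by at least $5/4$.

Consider any other round. Here $c$ and $r_i$ denote the values at its start. Define the convex functions

$$
\rho_i(x)=\ell\operatorname{dist}(x+r_i/\ell,E_i),\qquad u_i(x)=(\rho_i(x)-2\sigma)_+ .
$$

The test in (A1), together with (H2) and (3), gives $H_i(c)\le1/(2\ell)$. For $t\le n$ we have $\|x_t-c\|\le1/(4\ell)$. Thus (2) yields

$$
\rho_i(x_t)\le\|r_i\|+3/4\qquad(t\le n).\tag{7}
$$

Fix a step $t$. For the analysis, we realize (A2) in an equivalent way. First choose a scenario for every cell: the held one if the cell is heavy, and an independent one with law $P(\cdot\mid Y_i)$ if it is light. Then choose $I$ independently, with probabilities $a_i/A$.

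Let $\zeta_i$ be the outer projection that (A3) would compute for cell $i$, and put

$$
r_i'=r_i+\ell(x_t-\zeta_i),\qquad p_i'=\nabla\Psi(r_i'),\qquad \bar G=\sum_ip_i',\qquad \Delta=x_{t+1}-x_t .
$$

Only $\Delta$ among these depends on $I$. By (4) and (7), $\|r_i'\|\le\|r_i\|+3/4$, so $\|p_i'\|\le3a_i$. Also $\|p_i\|\le a_i$. Hence $\|G\|\le5A$ and $\ell\|\Delta\|\le5\ell^2/\kappa=1/4$.

It follows that $r_i$, $r_i'$ and $r_i'+\ell\Delta$ lie in the ball of radius $\|r_i\|+1$ about the origin. On that ball the Hessian of $\Psi$ has norm at most $\cosh(\|r_i\|+1)\le3a_i$. Continuing $\psi$ beyond this radius by its second-order Taylor polynomial extends $\Psi$ to a convex function on $\mathbb R^{d+1}$ whose gradient is $3a_i$-Lipschitz. The standard inequalities for such functions [14, Theorem 2.1.5] give

$$
\begin{aligned}
\Psi(r_i')-\Psi(r_i)&\le\langle p_i',r_i'-r_i\rangle-\frac{\|p_i'-p_i\|^2}{6a_i},\\
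\Psi(r_i'+\ell\Delta)-\Psi(r_i')&\le\ell\langle p_i',\Delta\rangle+\tfrac32a_i\ell^2\|\Delta\|^2 .
\end{aligned}
$$

The vector $p_i'$ is a nonnegative multiple of $x_t+r_i/\ell-\zeta_i$, and $x^*\in E_i$. So (4) implies
$$\langle p_i',r_i'-r_i\rangle=\ell\langle p_i',x_t-\zeta_i\rangle\le\ell\langle p_i',x_t-x^*\rangle .$$
Put $W=\sum_i\|p_i'-p_i\|^2/(6a_i)$. Summing over $i$, we get

$$
\sum_i\big[\Psi(r_i'+\ell\Delta)-\Psi(r_i)\big]\le\ell\langle\bar G,x_{t+1}-x^*\rangle-W+\tfrac32A\ell^2\|\Delta\|^2 .\tag{8}
$$

Let $\nu=G-\bar G$. Averaging over $I$ gives $\mathbb E\nu=0$ and

$$
\mathbb E\|\nu\|^2\le\sum_i\frac A{a_i}\|p_i'-p_i\|^2=6AW .
$$

The projection inequality and Young's inequality give

$$
\begin{aligned}
\ell\langle G,x_{t+1}-x^*\rangle&\le\frac{\kappa M}2\big(\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2-\|\Delta\|^2\big),\\
-\ell\langle\nu,x_{t+1}-x^*\rangle&\le-\ell\langle\nu,x_t-x^*\rangle+\frac{\|\nu\|^2}{6A}+\tfrac32A\ell^2\|\Delta\|^2 .
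\end{aligned}
$$

Insert these in (8) and use $3A\ell^2\le\kappa M/2$. Conditionally on the past, we obtain

$$
\mathbb E\Big[\frac\kappa2\|x_{t+1}-x^*\|^2+\frac1M\sum_i\big(\Psi(r_i'+\ell\Delta)-\Psi(r_i)\big)\Big]\le\frac\kappa2\|x_t-x^*\|^2 .\tag{9}
$$

Next, $r_i'+\ell\Delta=\ell(x_{t+1}+r_i/\ell-\zeta_i)$ and $\operatorname{dist}(\zeta_i,E_i)\le2\eta$. Thus $\|r_i'+\ell\Delta\|\ge\rho_i(x_{t+1})-\sigma$. Since $\psi(u+\sigma)\ge\psi(u)+\sigma u$ for $u\ge0$,

$$
\Psi(r_i'+\ell\Delta)\ge\psi(u_i(x_{t+1}))+\sigma u_i(x_{t+1}).\tag{10}
$$

This is trivially true also when $u_i(x_{t+1})=0$.

Denote the values after the round by $r_i^+$, $c^+$ and $V^+$. In (A5), (4) gives $\|\tilde r_i\|\le u_i(\bar x)$. By convexity of $\Psi$ and of $\psi\circ u_i$,

$$
\Psi(r_i^+)-\Psi(r_i)\le\theta\big[\psi(u_i(\bar x))-\Psi(r_i)\big]\le\frac1M\sum_{t=1}^n\big[\psi(u_i(x_{t+1}))-\Psi(r_i)\big].\tag{11}
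$$

The new center satisfies

$$
\kappa\|c^+-x^*\|^2-\kappa\|c-x^*\|^2=\frac\kappa2\big(\|x_{n+1}-x^*\|^2-\|c-x^*\|^2\big)-\frac\kappa4\|x_{n+1}-c\|^2 .\tag{12}
$$

In a short round, $\frac\kappa4\|x_{n+1}-c\|^2\ge5/16$. Put

$$
U=\frac1M\sum_{t=1}^n\sum_iu_i(x_{t+1}),
$$

with $U=0$ in a correction. The number $n\le M$ is a bounded stopping time, so we may sum (9) over $t\le n$. Using (10)–(12), and including the case of a correction, we find that in every round

$$
\mathbb E\Big[V^++\sigma U+\tfrac5{16}\mathbf 1\{\text{the round is not full}\}\ \Big|\ \text{earlier rounds}\Big]\le V.\tag{13}
$$

**Stage 3.** Still assuming $v\ge F^*$, we bound the failure probability and the cost.

By (13) and the maximal inequality for nonnegative supermartingales, condition (5) is violated at some time with probability at most $1/8$.

By (13) again, the expected number of rounds that are not full is at most $16\kappa/5$. With probability at least $9/10$, their number is therefore at most $32\kappa\le8\Theta$. While $S<\Theta$, there have been fewer than $\Theta$ full rounds. On this event the limit of $\lfloor10\Theta\rfloor$ rounds cannot cause failure.

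*Draws.* Let $A'$ be the sum of $a_i$ over the light cells. In (A2), draws are needed with probability $A'/A$, and each is accepted with probability $\gamma A'/161$. One step thus uses at most $161/(\gamma A)$ draws in expectation. A round has at most $M\le2A$ steps and two sweeps. The expected number of draws in a run is therefore

$$
O(\gamma^{-1}\Theta\ln2N).\tag{14}
$$

*Queries.* Step (A1) uses $N$ queries. By Lemma 1, the conditional expected number of queries in step $t$ of (A3) is at most

$$
2+\frac8{A\ell\eta}\sum_ia_i\rho_i(x_t).
$$

We sum this over $t\le n$ in three parts.

1. The constant term contributes at most $2M=O(N+\kappa)$.

2. The heavy cells satisfy $\sum a_i\le9\kappa$ by (5), and $\rho_i(x_t)\le\Lambda+1$ by (7). They contribute $O(\kappa\Lambda/(\ell\eta))=O(\ell\Lambda/\eta)$.

3. For the light cells, $a_i\le161$. Moreover $\rho_i(x_1)\le2a_i$ by (7), so
$$
\sum_{t=1}^n\sum_i\rho_i(x_t)\le\sum_i\rho_i(x_1)+\sum_{t=1}^n\sum_i\rho_i(x_{t+1})\le2A+MU+2\sigma NM .
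$$
These cells contribute $O\big(N+(1+U)/(\ell\eta)\big)$.

Convexity gives $\theta\sum_i\rho_i(\bar x)\le U+2\sigma N$. So (A5) uses at most

$$
2N+\frac{80\,\theta}{\ell\eta}\sum_i\rho_i(\bar x)=O\Big(N+\frac U{\ell\eta}\Big)
$$

queries.

Since $\kappa=O(\ell/\eta)$, the expected cost of a round is $O\big(N+\ell\Lambda/\eta+\mathbb EU/(\ell\eta)\big)$. By (13), the expected sum of $U$ over all rounds is at most $\kappa/\sigma$, and $\kappa/(\sigma\ell\eta)=10/\eta^2$. The expected number of queries in a run is therefore

$$
O(N\Theta+\Lambda^2\eta^{-2}).\tag{15}
$$

Now let a run also report failure when it would exceed ten times the bound (14) or ten times the bound (15). Its cost is then bounded deterministically for every $v$. If $v\ge F^*$, it produces an output with probability at least $1-\frac18-\frac3{10}>\frac12$.

**Stage 4.** Put $B=1+\lceil\log_2(16/\varepsilon)\rceil$. To *test* a level, make $\lceil\log_2(B/\beta)\rceil$ independent runs. The test succeeds if at least one run produces an output.

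First test $v=2$ and store an output. Then bisect $[-2,2]$ a total of $B-1$ times. If the test of the midpoint succeeds, make the midpoint the upper endpoint and store an output. Otherwise make it the lower endpoint.

With probability at least $1-\beta$, every tested level $v\ge F^*$ succeeds. On this event the lower endpoint never exceeds $F^*$, so the final upper endpoint is at most $F^*+\varepsilon/4$. By (6), the last stored point is an $\varepsilon$-solution.

There are $O(L^2)$ runs. Also $\Lambda=O(L)$, $\ln2N=O(L)$ and $\Theta=16\Lambda R$. The bounds (14) and (15) now give the theorem. $\square$

**Remark 1.** Every nonzero residual has length greater than $\ell\eta/10$. By (5), only $O(\min\{N,\varepsilon^{-2}\})$ residual vectors are carried from one round to the next. For $k=1$ there are no heavy cells, and no scenario survives the next draw. Even then the factor $\varepsilon^{-2}$ in the number of draws is reduced to $\varepsilon^{-1}$.

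**Remark 2.** Under the assumptions of [1], one can apply Theorem 1 with $\varepsilon=\beta=2^{-j}$, $j=1,2,\dots$, given suitable partitions and their probabilities. By the Borel–Cantelli lemma and compactness, the distance from the outputs to the optimal set tends to zero almost surely. This recovers the type of convergence considered in [1], for any fixed $k\ge1$.

## 2 Optimality of the method

The hard problems consist of a chain of inequalities distributed among the scenarios. Arjevani and Shamir [15] used such a chain for two machines. Carmon et al. [7] assigned one link to each function to obtain the exponent $2/3$. Hiding a chain by a random rotation is also standard [16]. Here we spread the links over $4k$ scenarios. This is enough to make the next link probably unavailable, and few enough to keep the maximum large.

**Theorem 2.** *Let $0<\varepsilon\le10^{-6}$, $N\ge4k$, $Q\ge1$ and $d\ge R^3\ln(R(Q+1))$. Let $X$ be the unit ball of $\mathbb R^d$, let $Y=Y_f=\{1,\dots,N\}$, and let $P$ be uniform. Consider any randomized $k$-slot method that uses at most $Q$ queries and at most $NR/1024$ draws. There is a problem (1) satisfying (H1), and (H2) with one-point cells and $\gamma=1/N$, on which the method returns an $\varepsilon$-solution with probability at most $1/4$.*

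*Proof.* **Stage 1.** We construct a random problem. Put

$$
T=\lfloor R/32\rfloor,\qquad b=T^{-1/2},\qquad \mu=\frac b{4T},\qquad m=\Big\lceil\frac T{2k}\Big\rceil,\qquad \alpha=\frac1{2\sqrt m}.
$$

Since $R\ge10^4$, we have $T\ge96$ and $T\ge R/64$.

Choose a uniformly random orthonormal system $e_1,\dots,e_T$ in $\mathbb R^d$. Write $\xi_j(x)=\langle e_j,x\rangle$ for $j\ge1$, and put $\xi_0(x)=b$ and $e_0=0$.

Independently, choose *owners* $o_1,\dots,o_T\in\{1,\dots,4k\}$ as follows. Divide $1,\dots,T$ into consecutive blocks of length $2k$, the last possibly shorter. In each block, independently, sample the owners uniformly without replacement. Each scenario then owns at most $m$ indices. Given $o_1,\dots,o_{j-1}$, the owner $o_j$ is uniform on a set of at least $2k$ elements.

Define

$$
f(x,i)=\alpha\sum_{j:\,o_j=i}\big(\xi_{j-1}(x)-\xi_j(x)-\mu\big)_+ .
$$

We call the $j$-th summand *link* $j$. A query returns the subgradient $\alpha\sum(e_{j-1}-e_j)$, summed over the strictly positive links of the scenario. Its norm is at most $2\alpha\sqrt m=1$. The functions are nonnegative and vanish at the unit vector $b\sum_je_j$. Thus (H1) holds and $F^*=0$.

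Suppose that $\xi_T(x)\le b/4$. Then

$$
\sum_{j=1}^T\big(\xi_{j-1}(x)-\xi_j(x)-\mu\big)\ge b/2 .
$$

There are at most $\min\{4k,T\}$ distinct owners, so

$$
F(x)\ge\frac{1}{4\sqrt{mT}\,\min\{4k,T\}}\ge\frac1{16\,T\min\{\sqrt k,\sqrt T\}}>\varepsilon.\tag{16}
$$

For the second inequality, use $m\le T/k$ when $T\ge2k$, and $m=1$ when $T<2k$. The last inequality follows from $T\le R/32$, whichever of the two terms defines $R$.

**Stage 2.** We compare the actual execution with an auxiliary one.

The auxiliary execution has a counter $s$, initially zero, and the links $1,\dots,s$ are called *open*. Whenever $s<T$ and some slot holds $o_{s+1}$, the counter increases by one. This is repeated as long as possible before the next action of the method. Queries are answered using only the open links. The two executions share the same draws and the same internal randomness.

Consider a query point or the output $x$ of the auxiliary execution, produced when the counter is $s$. Condition on the history, on all owners and on $e_1,\dots,e_s$. Each $e_j$ with $j>s$ is then uniform on the unit sphere of the orthogonal complement of $e_1,\dots,e_s$. The standard bound for spherical caps gives

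$$
\Pr\big(|\xi_j(x)|\ge\mu/2\big)\le2\exp\Big(-\frac{(d-T)\mu^2}8\Big)=2\exp\Big(-\frac{d-T}{128T^3}\Big).
$$

Our assumption on $d$ implies $d\ge T+128T^3\ln(16T(Q+1))$. By the union bound, with probability at least $7/8$,

$$
|\xi_j(x)|<\mu/2\quad\text{for all }j>s,\text{ at every query and at the output.}\tag{17}
$$

On the event (17), the two executions coincide. Indeed, a queried scenario is held, so it does not own link $s+1$. Every link $j\ge s+2$ vanishes near the query point and contributes neither to the value nor to the subgradient.

If, in addition, $s<T$ at the end, then (17) gives $\xi_T(x)<b/4$ at the output. By (16), the output is then not an $\varepsilon$-solution.

**Stage 3.** We estimate the number of draws needed to open all links.

After the method stops, continue the auxiliary execution by drawing into one slot indefinitely. Let $\tau_j$ be the number of draws between the opening of links $j-1$ and $j$, where link 0 opens at the start.

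Until link $j-1$ opens, the execution consults only the owners $o_1,\dots,o_{j-1}$. Given the history at that moment, $o_j$ is therefore uniform on at least $2k$ scenarios. At most $k$ of them are held, so with probability at least $1/2$ the owner $o_j$ is not held.

In that case link $j$ opens exactly when $o_j$ is next drawn. The probability that this happens within $N/2$ draws is at most $1/2$. Hence, conditionally on the history,

$$
\Pr(\tau_j>N/2)\ge1/4 .
$$

The number of indices with $\tau_j>N/2$ thus stochastically dominates a binomial variable with parameters $T$ and $1/4$. By Chebyshev's inequality, it exceeds $T/8$ with probability at least $1-12/T\ge7/8$. On this event,

$$
\sum_{j=1}^T\tau_j>\frac{NT}{16}\ge\frac{NR}{1024},
$$

so the method stops with $s<T$.

Together with Stage 2, this shows that the method fails on the random problem with probability at least $3/4$. Some fixed problem therefore has the required property. $\square$

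**Corollary 1.** *Let $0<\varepsilon\le10^{-6}$ and $1\le k\le N/4$. Consider problems satisfying (H1) and (H2) with $\gamma=1/N$, in arbitrary dimension. Consider $k$-slot methods that find an $\varepsilon$-solution with probability at least $2/3$ and have a query budget independent of the dimension. Up to factors polynomial in $\ln(N/\varepsilon)$, the least possible worst-case number of draws is*

$$
\frac N{\varepsilon\sqrt k}+\frac N{\varepsilon^{2/3}},
$$

*and the least possible worst-case number of draws and queries together is*

$$
\frac N{\varepsilon\sqrt k}+\frac N{\varepsilon^{2/3}}+\frac1{\varepsilon^2}.
$$

*Proof.* Theorem 1 gives both upper bounds, and Theorem 2 gives the lower bound $\Omega(NR)$.

For the remaining term we use a known result (see [17]). In sufficiently high dimension, a randomized method needs $\Omega(\varepsilon^{-2})$ first-order queries to minimize a convex 1-Lipschitz function on the unit ball to accuracy $\varepsilon$ with probability $2/3$. Assign such a function, minus its value at the origin, to every scenario. $\square$

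**Remark 3.** In the worst case, the number of draws falls as $k^{-1/2}$ until $k$ reaches $\varepsilon^{-2/3}$. After that, further slots save at most logarithmic factors as long as $k\le N/4$. With $\lceil\varepsilon^{-2/3}\rceil$ slots and uniform draws, the total cost already equals, up to logarithms, the optimal cost with unrestricted access to all $N$ functions [7, 8]. For $k\ge N$, one sweep supplies all the scenarios that are needed. We do not determine the exact number of draws for $N/4<k<N$.

**Remark 4.** Theorem 2 is a worst-case statement in high dimension, for the access model of Definition 1. It does not exclude faster methods in small dimension, or when relations between different cells are known.
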